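# Short proofs for the backtrack enumeration of faces and vertices of a convex polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukuda, Liebling and Margot proved that backtracking lists the faces of a polyhedron $\{x: Ax\le b\}$ with polynomial work per face and polynomial space, whereas the test needed for listing vertices in the same way, the restricted vertex problem, is NP-complete in the strong sense. We give short proofs of both results. The first follows from the standard binary search tree. The second follows from the observation that satisfiability is a restricted vertex problem on the unit cube. Two further elementary constructions recover their other NP-completeness theorems, on optimal vertices of polyhedra and arrangements and on degeneracy.

## 1 Introduction

A natural way to list the faces or the vertices of a polyhedron is to decide, one inequality after another, whether it shall be tight or slack, and to turn back as soon as the decisions cannot be completed. The cost of this method depends on one question:

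> How hard is it to recognize a partial choice that can be completed?

Fukuda, Liebling and Margot [4] gave the answer. For faces, a linear program suffices, and this leads to an algorithm whose time is linear in the number of faces and whose space is polynomial in the input. For vertices, the question is the *restricted vertex problem*, which is strongly NP-complete even for polytopes. These two statements form the main result of [4]. They are Theorems 3.1 and 4.1 below.

The hardness proof in [4] starts from the directed Hamiltonian path problem. It builds a flow polyhedron, invokes total unimodularity, and shows by decomposing and perturbing flows that the vertices are the simple paths. It then adds inequalities to isolate the longest paths and to make the polyhedron bounded. Our proof needs only the fact that the vertices of the unit cube are the 0/1 vectors. Each clause of a formula gives an inequality valid for the cube, and a vertex satisfies the clause exactly when that inequality is slack.

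The closest earlier argument we know is due to Angulo, Ahmed, Dey and Kaibel [1, Proposition 20]. They show, from vertex cover, that it is NP-hard to *optimize* over the vertices of the cube that avoid a list of faces. Our reduction shares the idea of forbidding faces of the cube. The additional step is small: with clauses in place of edges, mere *existence* of such a vertex is hard, and with the faces written as rows of the system, existence is the restricted vertex problem. We have not found this proof in the literature. Reimers and Stougie [10] prove hardness of a form of the problem under an additional bound on branch-width, which we do not consider.

For the enumeration theorem we keep the linear program of [4], but use the standard binary form of backtracking (see [9], and [2] for 0/1-polytopes). This removes the computation of a minimal face-defining set at each node, and treats faces and vertices by one argument.

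Section 3 and Theorem 4.1 together prove the main result. The remainder of the paper, on which they do not depend, recovers the other hardness theorems of [4].

## 2 Basic Terminology

Throughout, $A$ is a rational $m\times n$ matrix with rows $a_i$, $b$ is a rational $m$-vector, $[m]=\{1,\dots,m\}$ and $P(A,b)=\{x: Ax\le b\}$. A *polytope* is a bounded polyhedron. Row $i$ is *tight* at $x$ if $a_ix=b_i$ and *slack* if $a_ix<b_i$. We write $E(x)$ for the set of rows tight at $x$.

A point $v$ is a *vertex of the arrangement* $\mathcal H(A,b)$ if it is the only solution of the equations $a_ix=b_i$, $i\in E(v)$. If moreover $v\in P(A,b)$, it is a *vertex of* $P(A,b)$. The following is immediate.

> (2.1) When inequalities are added to a system, a point at which all of them are slack is a vertex of the new polyhedron if and only if it is a vertex of the old one.

The sets $E(x)$ with $x\in P(A,b)$ are called *face-defining*. They correspond one to one to the nonempty faces. The sets $E(v)$ with $v$ a vertex of $P(A,b)$ are called *vertex-defining*.

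A problem is *strongly NP-complete* if it stays NP-complete when its data are integers of polynomially bounded absolute value. All the vertex problems below are in NP, since a vertex can be computed in polynomial time from $n$ independent tight rows. We therefore prove only hardness, starting from two classical NP-complete problems.

- 3SAT [5]: given a set of clauses, each consisting of three literals on distinct variables, does some truth assignment satisfy all of them?
- MAX CUT [6]: given a graph and a positive integer $K$, at most its number of edges, is there a set $U$ of nodes such that at least $K$ edges have exactly one end in $U$?

The second is used only for degeneracy.

## 3 Face and vertex enumeration for a polyhedron

Let $\mathcal F$ be the family of face-defining sets or the family of vertex-defining sets. For disjoint $R,S\subseteq[m]$, call $F\in\mathcal F$ *admissible* if $R\subseteq F$ and $F\cap S=\emptyset$. Let Test$(R,S)$ report whether an admissible set exists.

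For faces, the test asks for a point of $P(A,b)$ at which $R$ is tight and $S$ is slack. As observed in [4], such a point exists exactly when the following linear program is feasible and has a positive optimum:

$$
\begin{array}{lll}
\max & t & \\
\text{s.t.} & a_ix=b_i & (i\in R),\\
& a_ix+t\le b_i & (i\in S),\\
& a_ix\le b_i & (i\notin R\cup S),\\
& t\le 1. &
\end{array}\tag{3.1}
$$

Let $l(m,n)$ and $p(m,n)$ be the time and space needed to read and solve a program of this size. Both can be taken polynomial in the input length [11]. For vertices, the test is the following problem.

RESTRICTED VERTEX OF A POLYHEDRON (RVP)

*Input:* $A$, $b$ and sets $R,S\subseteq[m]$.

*Question:* Is there a vertex of $P(A,b)$ at which all rows in $R$ are tight and all rows in $S$ are slack?

One algorithm serves for both families.

```
Enum(R, S)
   if Test(R, S) = "no" then return;
   if R ∪ S = [m] then output R
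   else
      j := the least index outside R ∪ S;
      Enum(R ∪ {j}, S);
      Enum(R, S ∪ {j}).
```

**Theorem 3.1** *Enum$(R,S)$ outputs each of the $f$ admissible sets exactly once, and nothing else. It makes at most $2mf+1$ tests, and stores $O(m)$ indices besides the space for one test. In particular, for $f\ge1$, the admissible face-defining sets are listed in time $O(m\,l(m,n)\,f)$ and space $O(p(m,n))$.*

**Proof.** Consider a call that passes the test. If $R\cup S=[m]$, its only admissible set is $R$. Otherwise it branches, and its admissible sets are divided between the two subcalls according to whether they contain $j$. This proves the first assertion, and shows that every branching call lies on the path from the initial call to some output. Such a path has at most $m$ branching calls. Hence there are at most $mf$ branching calls, and at most $2mf+1$ calls in all. With $R$ and $S$ updated in place, only these two sets and a stack of depth at most $m$ need to be stored. ∎

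For vertices, an RVP routine of time $T(m,n)$ thus gives time $O(m\,T(m,n)\,f)$ for $f\geq 1$, which includes the bound $O(m^2\,T(m,n)\,f)$ of [4, Theorem 3.2]. We show next that $T$ cannot be polynomial unless P = NP.

## 4 Vertex problems for polyhedra and NP-completeness

**Theorem 4.1** *RVP is strongly NP-complete, even for polytopes and with $R=\emptyset$.*

**Proof.** Take an instance of 3SAT. Give the $i$th variable the value $x_i$ and its negation the value $1-x_i$. For a clause $C$, let $C(x)$ be the sum of the values of its literals. Consider the system

$$
0\le x_i\le 1\quad\text{for each variable},\qquad C(x)\ge 0\quad\text{for each clause}. \tag{4.1}
$$

Its data are integers of absolute value at most 3. Let $R=\emptyset$ and let $S$ be the set of clause rows. These rows hold throughout the unit cube, so the polyhedron is the cube and its vertices are the truth assignments. An assignment satisfies $C$ if and only if $C(x)>0$. Hence the RVP instance has answer "yes" if and only if the formula is satisfiable. ∎

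This completes the proof of the main result.

The redundancy of the clause rows is inessential. Replace $C(x)\ge0$ by $2C(x)\ge1$. By (2.1), the vertices at which $S$ is slack are still exactly the satisfying assignments. Every row now defines a facet, because all rows are slack at the centre of the cube and each can be violated alone. To violate a clause row alone, start at the centre and set the three literals of that clause to 0. To violate a bound alone, start at the centre and move one coordinate to $-1/2$ or $3/2$.

We turn to the problems with an objective function.

OPTIMAL VERTEX (OVP) and K-VERTEX (KVP) OF A POLYHEDRON

*Input:* $A$, $b$, a rational $n$-vector $c$ and a rational number $K$.

*Question:* Has $P(A,b)$ a vertex $v$ with $c\cdot v\ge K$ (for OVP), or with $c\cdot v=K$ (for KVP)?

Take a 3SAT instance with $k$ clauses. This time give a literal $\lambda$ on the $i$th variable the value $\lambda(x)=x_i$ if it is positive and $\lambda(x)=-x_i$ if it is negated. Introduce a variable $y_C$ for each clause, put $\sigma=\sum_C y_C$, and let $Q$ be the polyhedron

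$$
-1\le x_i\le 1\quad\text{for each variable},\qquad y_C\ge\lambda(x)\quad\text{for each clause }C\text{ and each }\lambda\in C. \tag{4.2}
$$

The next lemma uses a rounding argument of the kind familiar from half-integrality proofs for vertex packing [8].

**Lemma 4.2** *If the formula is satisfiable, then $Q$ has a vertex with $\sigma=k$. If the arrangement of (4.2) has a vertex with $\sigma>k-1$, then the formula is satisfiable.*

**Proof.** Write a satisfying assignment as a $\pm1$ vector $x$, and put $y_C=1$ for all $C$. This point lies in $Q$. Its tight bounds determine $x$, and the row of a true literal of $C$ then determines $y_C$. So it is a vertex with $\sigma=k$.

Now let $v=(x,y)$ be a vertex of the arrangement with $\sigma>k-1$. Each tight row equates a coordinate to $\pm1$, or to plus or minus another coordinate. These equations survive when all coordinates other than $\pm1$ are replaced by 0. Since $v$ is their only solution, all its coordinates lie in $\{-1,0,1\}$, and $\sigma>k-1$ forces $y_C=1$ for every $C$. By uniqueness again, each $y_C$ occurs in a tight row, so each clause has a literal with $\lambda(x)=1$. Making the $i$th variable true exactly when $x_i=1$ therefore satisfies the formula. ∎

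**Theorem 4.3** *OVP and KVP are strongly NP-complete, and KVP remains so for polytopes. RVP with $R=\emptyset$ is strongly NP-complete already for $|S|=1$, and for polytopes already for $|S|=2$.*

**Proof.** Vertices of $Q$ are vertices of the arrangement, so Lemma 4.2 settles OVP and KVP, with objective $\sigma$ and $K=k$. The other cases follow by adding rows, as in [4], and applying (2.1). For RVP, add $\sigma\ge k-1$ and let $S$ consist of this row. To obtain a polytope, add $\sigma\le k+1$, and in the case of RVP put this row into $S$ as well. The result is bounded because $y_C\ge-1$ on $Q$. ∎

The last problem of this section was shown to be NP-complete by Chandrasekaran, Kabadi and Murty [3], and strongly so in [4].

DEGENERATE POLYHEDRON (DP)

*Input:* $A$ and $b$.

*Question:* Has $P(A,b)$ a vertex at which more than $n$ rows are tight?

As in [4], we add one row to a nondegenerate system. Ours describes a deformed cube, in the manner of Klee and Minty [7].

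**Theorem 4.4** *DP is strongly NP-complete, even for polytopes.*

**Proof.** Take an instance of MAX CUT, replace each edge by two opposite arcs, and put $M=2K+2$. Let $B$ be the polytope

$$
0\le x_i\le1\quad\text{for each node }i,\qquad 0\le y_{ij}\le M+x_i-x_j\quad\text{for each arc }(i,j),
$$

and let $n$ be its number of variables. The two bounds on a variable are never both tight in $B$. So at most $n$ rows are tight at any point of $B$, and exactly $n$ are tight precisely at the points with $x_i\in\{0,1\}$ and $y_{ij}\in\{0,\,M+x_i-x_j\}$ throughout. These points are the vertices.

Add the row $\sum y_{ij}\le K(M+1)$. The new polytope is degenerate if and only if this row is tight at some vertex of $B$. At such a vertex, each nonzero $y_{ij}$ lies between $M-1$ and $M+1$. Since $(K+1)(M-1)>K(M+1)$, exactly $K$ of them are nonzero, and each equals $M+1$. Thus at least $K$ arcs leave $U=\{i:x_i=1\}$.

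Conversely, suppose that $K$ arcs leave a set $U$. Let $x$ be the indicator vector of $U$, and put $y_{ij}=M+1$ on these $K$ arcs and $y_{ij}=0$ elsewhere. This is a vertex of $B$ at which the new row is tight. Finally, the arcs leaving $U$ correspond to the edges with exactly one end in $U$, and all the data are polynomially bounded integers. ∎

## 5 Vertex problems for arrangements

The corresponding problems for arrangements need no new construction.

OPTIMAL VERTEX (OVA) and K-VERTEX (KVA) OF AN ARRANGEMENT

*Input:* $A$, $b$, a rational $n$-vector $c$ and a rational number $K$.

*Question:* Has $\mathcal H(A,b)$ a vertex $v$ with $c\cdot v\ge K$ (for OVA), or with $c\cdot v=K$ (for KVA)?

**Theorem 5.1** *OVA and KVA are strongly NP-complete.*

**Proof.** Take the arrangement of (4.2), the objective $\sigma$ and $K=k$. By Lemma 4.2, each question has answer "yes" exactly when the formula is satisfiable. ∎

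## 6 Concluding remarks

The hard instances of Theorem 4.1 all describe the unit cube, whose vertices are trivial to list. The theorem is therefore a statement about branching on inequalities, and gives no lower bound for vertex enumeration itself. Indeed, branching on coordinates lists the vertices of any 0/1-polytope with polynomial work per vertex [2].

The value $|S|=2$ for polytopes in Theorem 4.3 cannot be lowered unless P = NP. With a single row in $S$, it suffices to maximize its slack over the face on which $R$ is tight. This is a linear program whose optimum, if the face is nonempty, is attained at a vertex.
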